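# Road Maps, Relational Depth, and Planning Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Many planning domains have bounded width for atomic goals. Bonet and Geffner traced this to optimal general policies, which must be found one domain at a time. We give an explanation in terms of the states. It applies to unit-cost STRIPS domains with a road map that is used only for unobstructed moves, where nothing is in two places at once. All other actions are arbitrary. The **depth** of a state is the largest number of links other than roads on a path through its objects; on one-way maps, changes of direction count as well. We prove that solvable problems with atomic goals and initial states of bounded depth have bounded width in every such domain, although their plans can be arbitrarily long. For classes of states closed under removing atoms, the condition is also necessary: if depth is unbounded, some such domain has unbounded width. If all reachable states have bounded depth and none is a dead end, then every goal ordering yields a sketch of bounded width once goal counters are explicit, and there is a general policy over two polynomial-time features. The proofs rest on a new well-quasi-ordering theorem that extends both Ding's theorem and the Robertson–Seymour immersion theorem. The width bounds depend on the domain and are not computable in general.

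## Introduction

The procedure IW($k$) is a breadth-first search that keeps a state only if it is the first to make some set of at most $k$ atoms true (Lipovetzky and Geffner 2012). It takes polynomial time for fixed $k$, and finds optimal plans for problems of width at most $k$. Many benchmarks have bounded width when goals are single atoms. Their conjunctive goals can often be split into subproblems of bounded width by a few rules, called a sketch, that are written by hand or learned (Drexler, Seipp, and Geffner 2022, 2024).

Bonet and Geffner (2021), who introduced sketches, asked why bounded width is so common. Their answer, refined by Bonet and Geffner (2024), is that the domains have optimal general policies that can be tracked with small sets of atoms. To apply it, one must exhibit the policy and the sets, and start again when an action is added. Other analyses of easy domains also depend on what the particular actions do (Hoffmann 2005; Chen and Giménez 2007; Mao et al. 2023). Even for a single instance, width is hard to compute or approximate (Kaczmarczyk and Schierreich 2026; Nguyen 2026).

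We show that there is often no need to examine the actions. In a transport domain, packages are in trucks and trucks are at places. These relations form short chains, and long paths arise only in the road map. We call this **bounded depth**. We assume unit-cost STRIPS actions, that nothing is in two places at once, and that the map is consulted only by unobstructed moves. The other actions may exchange cargo, consume resources, or relocate objects in any way. Under these assumptions we prove three things.

1. Bounded depth of the initial states implies bounded width for solvable atomic goals, in every domain.
2. Among the classes of states closed under removing atoms, no other class gives this guarantee.
3. If all reachable states have bounded depth and none is a dead end, then arbitrary conjunctive goals admit a general policy. They also admit a one-rule sketch whose width is bounded when goal counters are explicit.

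Without roads, bounded depth means bounded tree-depth, and solvable atomic goals have plans of constant length. That case follows from the theorem of Ding (1992) by the standard reasoning for well-structured transition systems (Finkel and Schnoebelen 2001; Meyer 2008; König and Stückrath 2014). The graph minor theorem has been used in the same way for rewriting systems that can contract edges (Joshi and König 2008). These arguments concern the existence of plans. Width concerns optimal plans, and on a large map an optimal plan might involve ever more objects in order to save distance.

To rule this out, we record the moves of an optimal plan as a multigraph. If the record of a small plan is immersed in that of a large one, the small plan can be replayed on the large problem with no extra travel. We then show that records of bounded depth are well-quasi-ordered, building on the immersion theorems of Robertson and Seymour (2010) and Liu and Muzi (2023).

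The next two sections review width and define road domains and depth. We then prove the ordering theorem, the bound on width, and its converse. Sketches and general policies come last.

## Width

A domain $D$ has finitely many predicates, of arity at most some $\alpha\ge2$, and finitely many STRIPS action schemas. Preconditions are atoms, and equalities or inequalities between parameters. Types and constants are expressed with static unary predicates. A problem $P=(D,O,s_0,G)$ adds a finite set of objects, an initial state, and a set of goal atoms. States are sets of atoms, and all actions cost one. A **dead end** is a reachable state from which the goal cannot be reached.

**Definition 1 (Width; Lipovetzky and Geffner 2012).** A chain $t_0,\dots,t_m$ of sets of atoms, called tuples, is **admissible** for $P$ if:

1. $t_0$ holds in $s_0$,
2. for $i<m$, each optimal plan for $t_i$ becomes an optimal plan for $t_{i+1}$ by appending one action, and
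3. each optimal plan for $t_m$ is an optimal plan for $P$.

The **width** $w(P)$ of a solvable problem is the least $k$ for which some admissible chain has all tuples of size at most $k$. It is taken to be $0$ if $P$ is solvable in at most one step.

Following Bonet and Geffner (2021), features can be made part of the representation. The width **with $\Phi$ explicit**, for a set $\Phi$ of features, is defined in the same way with tuples of conditions $\phi=v$. Here $\phi$ is a ground atom, viewed as a Boolean variable, or a feature in $\Phi$.

## Road Domains and Depth

We single out one predicate and restrict how actions use it.

**Definition 2 (Road domains).** A **road domain** has a static binary predicate $road$, and every schema that mentions it is a **move**. A move has parameters $\bar x,l,l'$ and the form

$$\text{pre: } road(l,l'),\ p(\bar y,l),\ B(\bar x)\qquad \text{del: } p(\bar y,l)\qquad \text{add: } p(\bar y,l').$$

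The list $\bar y$ is drawn from $\bar x$ and may be empty. The preconditions $B(\bar x)$ mention none of $l$, $l'$, $p$, and $road$. We call $p$ a **position predicate**. The other schemas are **ordinary**. Problems over a road domain are required to have **unique positions**: in each reachable state, for each position predicate $p$ and objects $\bar o$, at most one atom $p(\bar o,l)$ is true.

There may be several moves and several position predicates, and ordinary actions may change positions. Every STRIPS domain is a road domain with no moves and an empty map. We omit loops $road(o,o)$ and road atoms in goals, since they play no role.

A map is **two-way** if $road$ is symmetric. A **road path** is a sequence of distinct objects, with one road atom, in either direction, chosen between each object and the next. An inner object is a **turn** if its two roads both enter it or both leave it. Paths in graphs are always simple.

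**Definition 3 (Depth).** The **graph** of a state $s$ joins two distinct objects when they occur together in an atom of $s$. The edge is **red** if they occur together in a non-road atom, and **blue** otherwise. The **depth** of $s$ is the least $d$ such that:

1. no path in the graph has more than $d$ red edges, and
2. the map is two-way, or no road path has more than $d$ turns.

**Example.** Delivery, as encoded by Bonet and Geffner (2021), has atoms $at(cell)$, $atp(pkg,cell)$, $hold(pkg)$, and $empty$. Each red edge ends at a package of degree one. The depth is thus at most 2, on a grid or on any other two-way map.

Spanner has a one-way corridor with no turns, from which trees of height at most two hang, so its depth is at most 4. Unit-cost Transport on two-way maps has depth at most 4 once its $c$ capacity objects are removed, and hence at most $4(c+1)+2c$ with them. Gripper, Childsnack, and Logistics need no map. Their graphs are forests, and their depths are at most 2, 4, and 6. In Blocksworld, depth grows with the height of the towers. ∎

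## Networks and Embeddings

A reflexive and transitive relation is a **well-quasi-order** (wqo) if every infinite sequence $z_1,z_2,\dots$ has $z_i\le z_j$ for some $i<j$. Finite sets under equality and the natural numbers are wqos. So are finite unions and finite products of wqos. Finite lists over a wqo form a wqo, where one list is below another if it is dominated, entry by entry, by a sublist of the other (Higman 1952).

We will order states in which the roads are replaced by a record of their use.

**Definition 4 (Networks).** Fix a finite set of predicates and a wqo $\Lambda$. A **network** consists of a finite set $V$, a set $S$ of non-road atoms over $V$, a labeling $\lambda:V\to\Lambda$, and a loopless multigraph on $V$ whose edges are called **tracks**. The tracks are either all undirected or all directed, which gives two kinds of network.

An **embedding** into a network of the same kind is an injection $f:V\to V'$ such that:

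1. $b\in S$ iff $f(b)\in S'$, for each atom $b$ over $V$,
2. $\lambda(v)\le\lambda'(f(v))$ for each $v\in V$, and
3. each track from $u$ to $v$ can be assigned a path of tracks from $f(u)$ to $f(v)$, so that no two of these paths share a track. In directed networks the paths must be directed.

Embeddings compose. The graph and depth of a network are defined as for states, with tracks in place of roads and undirected tracks counting as two-way. For networks without atoms, the ordering results are known.

**Theorem 5 (Robertson and Seymour 2010; Liu and Muzi 2023, Theorem 1.1).** *For every wqo of labels, the undirected networks without atoms are well-quasi-ordered by embedding. For each $d$, so are the directed networks without atoms in which no path has more than $d$ turns.*

An embedding may stretch a track, but it may not stretch an atom. To handle both, we alternate between deleting a few vertices and splitting the graph into blocks. Related inductions appear in Huynh et al. (2022) and Liu and Muzi (2023). The difficulty here is to find a quantity that a bounded number of deletions will decrease, even though blue paths can be arbitrarily long.

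**Definition 6 (Clusters and rank).** A **cluster** in a graph $\Gamma$ with red and blue edges is a subgraph that has a red edge and is either 2-connected or a single edge. Its **strength** is the largest $j$ such that each of its vertices starts a path inside it with at least $j$ red edges. The **rank** $\mu(\Gamma)$ is the greatest strength of a cluster in $\Gamma$, or $0$ if there is none.

Clusters have a **crossing property**: any two distinct vertices of a cluster are joined within it by a path that has a red edge. For a single edge this is clear. Otherwise, Menger's theorem gives disjoint paths from the two vertices to the two ends of a red edge.

**Theorem 7.** *For each $d$ there is an $h$ with the following property. If $\Gamma$ is itself a cluster and has no path with more than $d$ red edges, then $\mu(\Gamma-X)<\mu(\Gamma)$ for some set $X$ of at most $h$ vertices.*

*Proof.* Call a cluster *top* if its strength is $\mu=\mu(\Gamma)$. We need a bounded set that meets every top cluster. We establish three claims first.

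**C1. Any two top clusters intersect.**

Suppose that $A$ and $B$ are disjoint top clusters. Then $\Gamma$ is 2-connected, so there are two disjoint paths $W_1,W_2$ from $A$ to $B$ with no inner vertex in $A\cup B$.

From any vertex $v$, take a shortest path to $A\cup B\cup W_1\cup W_2$. If it ends at an inner vertex of some $W_i$, continue along $W_i$ to $A$. After exchanging names if needed, we have a path from $v$ that meets $A\cup B$ only in its last vertex, which is in $A$, and that avoids $W_2$.

Use the crossing property to continue through a red edge of $A$ to the end of $W_2$. Follow $W_2$ to $B$, and finish inside $B$ with at least $\mu$ more red edges. As $v$ was arbitrary, the cluster $\Gamma$ has strength greater than $\mu$, a contradiction.

**C2. Some path $W$ meets every top cluster.**

This is a standard argument for brambles (Birmelé, Bondy, and Reed 2007). Choose a longest path $W$ such that some top cluster $A$ meets $W$ exactly in its last vertex. Suppose that a top cluster $B$ misses $W$. By C1, we can extend $W$ inside $A$ until it first meets $B$. This contradicts the choice of $W$.

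An *ear* is a path that has a red edge, both ends on $W$, and no inner vertex on $W$. A red edge of $W$ counts as an ear.

**C3. A set $X_0$, of size bounded in terms of $d$, meets every ear.**

We first bound the number of vertex-disjoint ears. Order the vertices along $W$. Let the ears have ends $u_i<v_i$, with $u_1<u_2<\cdots$. Two ears $i<j$ are in series ($v_i<u_j$), nested ($v_j<v_i$), or crossing ($u_j<v_i<v_j$). By Ramsey's theorem, there is a $t=t(d)$ such that any $t$ disjoint ears include $d+1$ whose pairs all have the same type. Renumber these from 1.

If they are in series, join $v_i$ to $u_{i+1}$ along $W$. In the other two cases, all the $u_i$ precede all the $v_i$, and the $v_i$ are monotone. Then join $v_1$ to $v_2$, $u_2$ to $u_3$, $v_3$ to $v_4$, and so on, along $W$. In each case the joining segments are disjoint, and with the ears they form a path with at least $d+1$ red edges. Hence there are no $t$ disjoint ears.

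We now use a theorem of Chudnovsky et al. (2006). Consider a graph with oriented edges labeled by elements of a group, and the paths that have both ends in a given vertex set and nonzero total label. Either there are $t$ vertex-disjoint such paths, or some set of at most $2t-2$ vertices meets them all.

Take the vertices of $W$ as the given set. Label the red edges with distinct basis vectors over $\mathbb Z_2$, and the blue edges with zero. The nonzero paths are then those with a red edge, and each of them contains an ear. This gives $X_0$.

If $X_0$ meets every top cluster, we are done. Otherwise let $A$ be a top cluster that misses $X_0$. By C2, $A$ meets $W$. It does so in a single vertex $q$, since with two vertices the crossing property would give an ear inside $A$.

Let $X=X_0\cup\{q\}$, and suppose that a top cluster $B$ misses $X$. By C1 and C2, there is a path inside $B$ from $W$ to $A$. Take a shortest one. Neither of its ends is $q$. Extend it inside $A$, through a red edge, to $q$. The result is an ear that misses $X_0$, a contradiction. ∎

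**Theorem 8.** *For every $d$, finite set of predicates, and wqo of labels, the networks of either kind with depth at most $d$ are well-quasi-ordered by embedding.*

*Proof.* These networks have rank at most $d$. We prove the statement for rank at most $j$ by induction on $j$, for all predicate sets and label sets at once. By passing to a subsequence, we may assume that the networks agree on their nullary atoms.

If $j=0$, no atom has two distinct arguments. Record in the label of each vertex $v$ the predicates $p$ for which $p(v,\dots,v)$ holds, compared by equality, and apply Theorem 5. For $j>0$ we proceed in three steps.

**Networks whose graph $\Gamma$ is a cluster.** Take $X=\{x_1,\dots,x_r\}$ from Theorem 7. We may assume that $r$ is constant along the sequence. Form a reduced network on $V\setminus X$ as follows.

- From each atom, delete the arguments in $X$, and record in the predicate name which $x_i$ stood in which position. This needs finitely many new predicates.
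- Delete the tracks at $X$. Add to the label of each remaining vertex the number of tracks between it and each $x_i$, separately by direction in the directed case.

The reduced network has graph $\Gamma-X$, depth at most $d$, and rank less than $j$. Keep on the side the labels of the $x_i$ and the numbers of tracks between them.

By induction and closure under products, some reduced network embeds in a later one whose side data are at least as large. Extend the embedding by sending each $x_i$ to its counterpart. The recorded numbers allow the tracks at $X$ to be sent to distinct single tracks. This embeds the original networks.

**Connected networks.** Consider the blocks of the graph. A *red piece* is a block with a red edge. A *blue piece* is a connected component of the union of the other blocks. The pieces partition the edges, their incidence graph with the vertices is a tree, and blue pieces are pairwise disjoint. By the previous step and the case $j=0$, the networks induced on pieces are well-quasi-ordered for every wqo of labels.

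Root the tree at a vertex, and let its *height* be the largest number of pieces on a branch. By the crossing property, one path can collect a red edge from each red piece on a branch. No two consecutive pieces are blue, so the height is at most $2d+1$.

We show by induction on height that these rooted networks are well-quasi-ordered by embeddings that preserve the root. Height zero gives networks with one vertex, for which this is clear. For greater height, describe the network by the one-vertex network at its root and the list of pieces that contain the root. In each of these pieces, label the root with a new symbol comparable only to itself. Label every other vertex with the rooted network that hangs from it, which has smaller height. By induction and Higman's lemma, these descriptions form a wqo.

If one description is below another, the embeddings involved agree on shared vertices and combine into an injection. Different pieces go into different pieces, so no two assigned paths share a track. An atom with two or more distinct arguments lies within a single piece, since its arguments form a clique. A piece of the larger network contains two image vertices only if some piece is sent into it, and then all its image vertices come from that piece. Atoms are therefore preserved in both directions.

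**Arbitrary networks.** Apply Higman's lemma to the lists of connected components. ∎

With no tracks, Theorem 8 gives Ding's theorem on graphs without long paths. With no atoms, it gives Theorem 5.

## From Depth to Width

We treat atomic goals and the subgoals of sketches together, as required changes in counters.

**Definition 9 (Counters).** A **counter** is a feature that is a finite sum of terms

$$\#\{\bar o:\psi(\bar o)\wedge p(\bar o)\}\quad\text{or}\quad\#\{\bar o:\psi(\bar o)\wedge\neg p(\bar o)\},$$

where $p$ is a non-road predicate and $\psi$ is a quantifier-free formula over static non-road predicates. Let $\Phi$ be a finite list of counters and $\Delta\subseteq\mathbb Z^{|\Phi|}$. A **counting problem** for $(\Phi,\Delta)$ is a problem whose goal states are the states $s$ with $\Phi(s)-\Phi(s_0)\in\Delta$.

When an atom changes from false to true or back, the effect on each counter is determined by that change and the static atoms over its arguments. Nullary atoms and their negations are counters with values 0 and 1.

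**Definition 10 (Legs).** A **trip** is a nonempty sequence of moves along a path, all with the same schema and the same arguments $\bar x$. A **leg** is a trip or a single ordinary action. A plan has at most $K$ legs if it is a concatenation of at most $K$ legs.

**Theorem 11.** *Fix a road domain, counters $\Phi$, a set $\Delta$, and a number $d$. There is a $K$ such that every solvable counting problem for $(\Phi,\Delta)$ whose initial state has depth at most $d$ has an **optimal** plan with at most $K$ legs.*

*Proof.* Suppose not. Then we can choose such problems $P_1,P_2,\dots$ with optimal plans $\rho_1,\rho_2,\dots$, so that for $i<j$ no optimal plan for $P_j$ has at most $|\rho_i|$ legs. Passing to a subsequence, either all the maps are two-way or none is.

Let $N_i$ be the network with the objects of $P_i$, the non-road atoms of its initial state, and constant labels. Give it one track from $l$ to $l'$ for each occurrence in $\rho_i$ of a move from $l$ to $l'$. The tracks are undirected if the maps are two-way, and directed otherwise. Every track lies on a road, so $N_i$ has depth at most $d$.

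Let $e_i$ be the number of ordinary actions in $\rho_i$. By Theorem 8 and closure under products, there are $i<j$ with $e_i\le e_j$ and an embedding $f$ of $N_i$ in $N_j$.

We replay $\rho_i$ in $P_j$. An ordinary action is replaced by its image under $f$. A move with arguments $\bar x,l,l'$ is replaced by the trip with the same schema and arguments $f(\bar x)$ along the path assigned to its track. We claim that the replay is applicable and maintains the following invariant:

> For each non-road atom $b$ of $P_i$, the atom $f(b)$ has the current value of $b$. All other atoms of $P_j$ have their initial values.

The invariant holds initially because $f$ is an embedding. Ordinary actions are applicable and preserve it, because they do not mention roads and $f$ is injective.

For a move, the assigned path consists of roads of $P_j$ that can be traveled from $f(l)$ to $f(l')$. The preconditions $B(f(\bar x))$ hold at the start, and they remain true because they do not mention $p$. The trip deletes $p(f(\bar y),f(l))$ and adds $p(f(\bar y),f(l'))$. At an inner vertex $v$ of the path, $p(f(\bar y),v)$ is false before the trip, by uniqueness of positions, and false after it. The invariant is thus preserved.

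At the end, the atoms that have changed in $P_j$ are the images of those that have changed in $P_i$. Since $f$ preserves static non-road atoms in both directions, the counters change by the same amounts. The replay therefore solves $P_j$.

It has $e_i\le e_j$ ordinary actions. It also uses each track of $N_j$ at most once, so it has no more moves than $\rho_j$. Hence it is optimal. But it has at most $|\rho_i|$ legs, a contradiction. ∎

The replay may send one vehicle along roads that $\rho_j$ traveled with many different vehicles and at unrelated times. Only the total number of traversals matters, and this is what an immersion controls.

A plan with few legs gives an admissible chain. The construction is a form of goal regression, whose relation to width was studied by Mao et al. (2023).

**Theorem 12.** *Let $P$ be a problem over a road domain whose schemas mention at most $c$ atoms each. Suppose that $P$ has an optimal plan with at most $K$ legs.*

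1. *If the goal is a set $G$ of atoms, then $w(P)\le 2cK+|G|+1$.*
2. *If $P$ is a counting problem over $\Phi$, its width with $\Phi$ explicit is at most $2cK+|\Phi|+1$.*

*Proof.* Let the plan be $a_1,\dots,a_m$, with states $s_0,\dots,s_m$. Let $Z$ be the set of non-road atoms mentioned by the first or last action of some leg, so that $|Z|\le2cK$. If $a_{i+1}$ is a move, let $Z_i$ be $Z$ together with the atom that this move deletes. Otherwise, and for $i=m$, let $Z_i=Z$.

The non-road preconditions of $a_{i+1}$ lie in $Z_i$. Also, each atom of $Z_{i+1}$ lies in $Z_i$ or is added by $a_{i+1}$.

In case 1, let $t_i=s_i\cap(Z_i\cup G)$. In case 2, let $t_i$ give the values in $s_i$ of the counters and of the atoms in $Z_i$. We claim that in every reachable state satisfying $t_i$, the action $a_{i+1}$ is applicable and leads to a state satisfying $t_{i+1}$.

Applicability is immediate, since roads are static. In case 1, an atom of $t_{i+1}$ is either added by $a_{i+1}$, or lies in $t_i$ and is not deleted. In case 2, the action makes the same changes as it does in $s_i$. For an ordinary action, this is because all its effects lie in $Z$. For a move, the deleted atom is true, and the added atom is false by uniqueness of positions. The counters and the atoms in $Z_{i+1}$ therefore take the values they have in $s_{i+1}$. This proves the claim.

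Every reachable state satisfying $t_m$ is a goal state. If $t_i$ could be reached in fewer than $i$ steps, appending $a_{i+1},\dots,a_m$ would thus give a plan shorter than $m$. So the optimal plans for $t_i$ have length exactly $i$, and the claim shows that the chain is admissible. ∎

The main bound follows. It uses no features and no negated atoms, and it restricts only the depth of the initial state.

**Theorem 13.** *For every road domain $D$ and all $d$ and $u$, there is a $k$ such that $w(P)\le k$ for every solvable problem $P$ over $D$ with at most $u$ goal atoms and an initial state of depth at most $d$. In particular, IW($k$) solves these problems optimally in polynomial time.*

*Proof.* For each non-road predicate $p$, introduce a static predicate $p_G$. Add the *mark* $p_G(\bar o)$ to the initial state for each goal atom $p(\bar o)$. This leaves the plans unchanged, and the number of false goal atoms becomes the counter

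$$\#g=\sum_p\#\{\bar o:p_G(\bar o)\wedge\neg p(\bar o)\}.$$

Adding one mark to a state of depth $d'$ gives depth at most $\alpha(d'+1)$. Indeed, a path has fewer than $\alpha$ edges between arguments of the mark, and removing them leaves at most $\alpha$ paths of the old graph. The depth of the marked state is therefore bounded in terms of $d$, $u$, and $\alpha$.

The marked problem is a counting problem for $\#g$, with $\Delta=\{-v\}$ for some $0\le v\le u$. Apply Theorem 11 to each of these sets, and then apply Theorem 12(1) to the original problem. ∎

The proof gives no value for $k$, and no general proof can.

**Theorem 14.** *No algorithm computes from $D$ a number $k$ that satisfies Theorem 13, even for $d=0$ and $u=1$.*

*Proof.* Given a Turing machine, construct a domain without moves that simulates it on the empty input. Initially there are only nullary and unary atoms, and the objects are marked as unused. Each simulated step links an unused object to the tape as a new cell. If the machine halts after $\tau$ steps, the domain counts in binary over these $\tau$ cells and then achieves the goal atom.

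With $\tau+O(1)$ objects, this problem is solvable, has $N=O(\tau^2)$ atoms, and has no plan shorter than $2^\tau$. The constants are computable from the machine. The tuples in an admissible chain are distinct, so $(N+1)^k\ge2^\tau$. From $k$ we could thus compute a bound on $\tau$ and decide halting. ∎

## From Width to Depth

We now show that bounded depth is the exact condition, for classes of states from which atoms can be removed.

**Definition 15 (Hereditary classes).** Let $\mathcal S$ be a class of states over a fixed finite set of predicates that includes $road$. It is **hereditary** if it contains the subsets of each of its states. For a state with a two-way map, only the subsets with two-way maps are required. A problem is **based on** $\mathcal S$ if its initial state is a member of $\mathcal S$ extended with nullary and unary atoms over new predicates.

**Theorem 16.** *For a hereditary class $\mathcal S$, the following are equivalent:*

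1. *The states in $\mathcal S$ have **bounded depth**.*
2. *In **every** road domain, the solvable problems based on $\mathcal S$ with atomic goals have **bounded width**.*

*If 1 fails, then 2 fails on problems that have no dead ends and only nullary and unary fluents, even when tuples may contain negated atoms.*

*Proof.* Nullary and unary atoms do not affect depth, so 1 implies 2 by Theorem 13. Suppose now that depth is unbounded. We find arbitrarily long tapes in $\mathcal S$ and run a machine on them.

**Finding a tape.** Take $s\in\mathcal S$ of depth greater than $M$. There are distinct objects $o_0,\dots,o_m$ and atoms $b_1,\dots,b_m\in s$, with $b_i$ containing $o_{i-1}$ and $o_i$, such that one of the following holds:

- $b_i$ is a non-road atom for more than $M$ indices $i$;
- the map is not two-way, and the sequence is a road path with more than $M$ turns.

Call $o_i$ a *stop* if it is an end of the sequence, or if $b_i$ or $b_{i+1}$ is not a road. If the map is not two-way, turns are stops as well. There are more than $M$ stops. Between consecutive stops lies either one non-road atom, or a *stretch* of roads that can be traveled in at least one direction. Call these atoms and stretches *links*.

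Let $I$ be the bipartite graph that joins each link to all the stops it contains. Links have degree at most $\alpha$, so $I$ has no subgraph $K_{\alpha+1,\alpha+1}$. The sequence gives a walk in $I$ that visits every stop, and visits no vertex more than $\alpha$ times.

It follows that $I$ has a long path. For if it had no path on $\ell$ vertices, a depth-first search tree of $I$ would have fewer than $\ell$ levels. The visits to the root split the walk into at most $\alpha+1$ walks, each within one subtree. By induction on the levels, the walk would have fewer than $(\alpha+1)^\ell$ vertices, which is false for large $M$.

Galvin, Rival, and Sands (1982) proved that, for each $r$, every graph with a sufficiently long path has a subgraph $K_{r,r}$ or an induced path on $r$ vertices. So for any $n$ and large enough $M$, the graph $I$ has an induced path

$$c_0,L_1,c_1,\dots,L_{n+1},c_{n+1}$$

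of stops and links. Keep only the atoms of these links, together with the reverse roads if the map of $s$ is two-way. The resulting state belongs to $\mathcal S$ and has this property:

> (∗) Distinct objects $c_i$ and $c_j$ share a non-road atom, or one can be reached from the other by road, iff $|i-j|=1$.

For atoms, this holds because the path is induced. For roads, stretches have no stops inside them, and two stretches can meet only at a turn, through which no route passes.

**Using the tape.** Fix a deterministic machine that counts in binary on $n$ cells between two end markers, and halts after at least $2^n$ steps. Its cells are $c_0,\dots,c_{n+1}$. Unary fluents hold the symbols and the head position, and nullary fluents hold the control state. Static unary atoms give the index of each $c_i$ modulo 3. The goal is the halting state.

With the head at $x$, a machine step is simulated in three phases, which nullary flags keep in order.

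1. Choose a cell $x'$ whose index modulo 3 is correct for the next head position.
2. Confirm the choice in one of two ways. Either apply an action whose precondition is a non-road atom containing $x$ and $x'$. Or place a single walker at one of the two cells, move it by road to the other, and remove it.
3. Update the symbol, the control state, and the head.

Before confirmation, an action can cancel the choice and remove any walker. These are finitely many schemas, which depend only on the predicates of $\mathcal S$, and they form a road domain. By (∗), exactly the correct neighbor can be confirmed. The simulation is therefore faithful, and there are no dead ends.

**Bounding the width.** Every plan passes through at least $2^n$ states in which a simulated step has just been completed. These states differ only on a set $Y$ of $O(n)$ atoms.

An admissible chain $t_0,\dots,t_m$ yields an optimal plan along which $t_i$ first holds at time $i$. Suppose that $i<j$ are times at which steps are completed. Then $t_i$ and $t_j$ have different conditions on $Y$, since otherwise $t_j$ would hold at time $i$. If the tuples have size at most $k$, it follows that $(2|Y|+1)^k\ge2^n$, and so $k=\Omega(n/\log n)$. ∎

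**Example.** Theorem 16 quantifies over all domains, and a particular domain may have deep states and small width. Blocksworld is such a case. Its states are towers, like those of Towers of Hanoi, where plans are exponentially long. The small width of Blocksworld thus depends on its particular actions, while the bounded width of Delivery survives the addition of any ordinary actions that keep positions unique.

The restriction to STRIPS matters too. The Boxes domain of Bonet and Geffner (2021) has depth at most 2 but unbounded width in its basic encoding. It removes a box only when no marble is in it, which is a quantified precondition. ∎

## Sketches and General Policies

A **sketch** over features $\Phi$ is a set of rules $C\mapsto E$ (Bonet and Geffner 2021). The condition $C$ tests Boolean features, and whether numerical features are zero. The effect $E$ sets Boolean features, requires numerical ones to increase ($\phi{\uparrow}$) or decrease ($\phi{\downarrow}$), or leaves features free ($\phi?$). A pair of states $(s,s')$ satisfies the rule if $C$ holds in $s$, the change agrees with $E$, and the features absent from $E$ keep their values.

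For a reachable non-goal state $s$, the **subproblem** $P[s]$ starts at $s$ and ends at a goal state of $P$, or at any $s'$ for which $(s,s')$ satisfies a rule. The width of a sketch on a class $\mathcal Q$ is the largest width of these subproblems. A **general policy** has the same syntax, but permits only single transitions that satisfy a rule.

Say that a sketch **covers the goal** if $(s,s')$ satisfies a rule whenever $s$ is a reachable non-goal state and $s'$ is a goal state reachable from $s$. For sketches over counters, this is enough to bound the width.

**Theorem 17.** *Let $\mathcal Q$ be a class of problems over a road domain whose reachable states have bounded depth. Let $R$ be any sketch over counters $\Phi$ that covers the goal. With $\Phi$ explicit, the solvable subproblems of $R$ have bounded width. If $\mathcal Q$ has no dead ends, then $R$ has bounded width on $\mathcal Q$.*

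*Proof.* Whether $(s,s')$ satisfies a rule depends only on which counters are zero in $s$ and on $\Phi(s')-\Phi(s)$. Since $R$ covers the goal, each $P[s]$ is a counting problem for one of at most $2^{|\Phi|}$ sets $\Delta$. Apply Theorems 11 and 12(2) to each of them. ∎

**Example.** In Delivery with one target cell, the number $n$ of undelivered packages and the feature $H=\neg empty$ are counters. The sketch with rules $\{n>0\}\mapsto\{n{\downarrow},H?\}$ and $\{\neg H\}\mapsto\{H\}$ covers the goal. With $n$ and $H$ explicit, its width is bounded on all two-way maps. It remains bounded in every extension to a road domain with bounded depth and no dead ends. ∎

The depth in Theorem 17 includes the static atoms that the counters use. Marking an arbitrary conjunctive goal can create long paths, as when each package has its own destination. This can be avoided by marking only the goal atoms already achieved, and one more.

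Order the goal atoms of each problem in any way, as $g_1,\dots,g_m$. Let $n_j$ be the number of false atoms among $g_1,\dots,g_j$, and let $r$ be the number of indices $j$ with $n_j>0$.

**Theorem 18.** *Let $\mathcal Q$ be a class of problems over a road domain, with arbitrary conjunctive goals, no dead ends, and reachable states of bounded depth. With the features $n_j$ explicit, the sketch $\{r>0\}\mapsto\{r{\downarrow}\}$ has bounded width on $\mathcal Q$. Its subproblems have optimal plans with at most $K$ legs, for a constant $K$. Both bounds are independent of the goal ordering.*

*Proof.* Let $d$ bound the depth. Let $s$ be a reachable non-goal state, and let $g_j$ be its first false goal atom. Then $r(s')<r(s)$ iff $n_j(s')=0$, and all goal states satisfy this.

Add static marks for $g_1,\dots,g_j$ as in the proof of Theorem 13. The first $j-1$ of these atoms are true in $s$, so their marks do not change its graph. The marked state thus has depth at most $\alpha(d+1)$. In the marked problem, $\#g$ equals $n_j$, and $P[s]$ is the counting problem for $(\#g,\{-1\})$. It is solvable because $s$ is not a dead end.

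The marked domain, the counter, and the depth bound do not depend on $P$, $s$, or the ordering. Theorems 11 and 12(2) therefore give uniform bounds. The resulting tuples mention only $n_j$ and atoms of the original domain. ∎

Bonet and Geffner derive bounded width from a given policy. Under the hypotheses above, a policy follows from the structure of the states as well.

**Theorem 19.** *Under the hypotheses of Theorem 18, the class $\mathcal Q$ is solved by a general policy with two rules over two features computable in polynomial time. Its plans have length $O(|G|\,|O|)$.*

*Proof.* Take $K$ from Theorem 18. Consider the action sequences with at most $K$ legs that are applicable in $s$, including the empty one. Let $(r^*(s),\ell^*(s))$ be the lexicographically least pair formed by the value of $r$ at the end of such a sequence and its length.

The outcome of a trip depends only on its schema, its arguments $\bar x$, and its destination. So the two features can be computed by enumerating polynomially many sequences of legs, with each trip taken along a shortest path. They satisfy $r^*\le|G|$ and $\ell^*=O(|O|)$. The policy is

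$$\{r^*>0,\ \ell^*>0\}\mapsto\{r^*{\downarrow},\ \ell^*?\}\ ;\qquad \{\ell^*>0\}\mapsto\{\ell^*{\downarrow}\}.$$

In a goal state both features are zero. In a reachable non-goal state $s$, Theorem 18 gives $r^*(s)<r(s)$, and hence $\ell^*(s)>0$.

Apply the first action of a minimizing sequence for $s$. The remainder still has at most $K$ legs, so the new pair is lexicographically at most $(r^*(s),\ell^*(s)-1)$. This transition satisfies one of the two rules, so the policy never stops short of the goal. Every transition that satisfies a rule decreases the pair lexicographically, and the pair takes $O(|G|\,|O|)$ values. ∎

**Example.** The assumption on dead ends cannot be dropped unless P = NP. Given a graph, let each vertex be paintable once, with one of three colors. For each edge $uv$, place a token at $u$ whose goal is $v$. An ordinary action ships a token, at most once, between any two vertices of different colors. All reachable states have depth at most 2, yet a plan exists iff the graph is 3-colorable. A polynomial-time policy with polynomially bounded plans for the solvable instances would thus decide 3-colorability. ∎

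## Conclusions

We have characterized the hereditary classes of states on which every road domain has bounded width for atomic goals: they are the classes of bounded depth. For Delivery, Spanner, Logistics, and similar domains, bounded width therefore follows from how the objects are related and from the form of the moves. When reachable states have bounded depth and there are no dead ends, sketches and general policies follow too. Table 1 lists the results.

The results do not explain why the width of benchmarks is so often at most two. By Theorem 14, this requires further assumptions on the actions. They also give no bound for domains with tall towers, several maps, blocked moves, or arbitrary static relations besides the map. For those, arguments based on particular policies are still needed.

| Thm | Result |
|---|---|
| 8 | Networks of bounded depth are well-quasi-ordered. |
| 11 | Solvable counting problems of bounded depth have optimal plans with boundedly many legs. |
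| 13 | Bounded initial depth gives bounded width for solvable goals of bounded size. |
| 14 | The bound is not computable from the domain. |
| 16 | For hereditary classes, bounded depth is equivalent to bounded width in all road domains. |
| 17 | Sketches over explicit counters that cover the goal have bounded width. |
| 18 | Every goal ordering gives a sketch of bounded width, with goal counters explicit. |
| 19 | There is a general policy over two polynomial-time features. |

*Table 1: Main results. The planning results concern road domains. The last three rows assume reachable states of bounded depth and no dead ends.*
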